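\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\floatname{algorithm}{Function}

\newcommand{\lo}[1]{\mathbf{#1}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\Ba}{\Box_a}
\newcommand{\Bb}{\Box_b}
\newcommand{\Da}{\lozenge_a}
\newcommand{\Db}{\lozenge_b}
\newcommand{\D}{\lozenge}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\Cons}{\mathtt{Cons}}
\newcommand{\Sat}{\mathtt{Sat}}
\newcommand{\SatP}{\mathtt{SatP}}
\newcommand{\SatW}{\mathtt{SatW}}

\begin{document}
\title{Transfer and undecidability for bimodal transitive weak-density logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $L_a\rhd L_b$ be the fusion of two transitive modal logics, extended with the weak-density axiom $\Da p\rightarrow\Da\Db p$. Balbiani and Gasquet showed that $\lo{K4}\rhd\lo{K4}$ is $\PSPACE$-complete. We let the components vary. Let $L_b$ be any transitive logic, let $L_a$ be \emph{arboreal} (as are $\lo{K4}$, $\lo{GL}$, $\lo{KD45}$, $\lo{K4.3}$ and $\lo{GL.3}$), and suppose that the combination does not prove $\Ba\bot$. We show that $L_a\rhd L_b$ is decidable if and only if $L_a$, $L_b$ and the quasi-normal logic $L_b+(\Box p\rightarrow p)$ are decidable. The same reduction characterizes the finite model property and transfers relativized $\PSPACE$ bounds, even to Kripke-incomplete combinations. The third condition cannot be dropped: we construct a finitely axiomatizable, $\lo{coNP}$-complete transitive logic $\Lambda$ such that $\lo{K4}\rhd\Lambda$ is undecidable. In contrast, $L_a\rhd\lo{K4}$ is decidable for every decidable transitive $L_a$.
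\end{abstract}

\section*{Introduction}

\paragraph{Combining logics}
The fusion of two normal modal logics inherits their decidability, finite model property (FMP) and Kripke completeness \cite{KW91,FS96,Wol98}. Under further hypotheses it also inherits their $\PSPACE$ bounds \cite{Spaan93}. Interaction axioms tend to destroy such results. For instance, the products of the usual transitive logics of unbounded depth are undecidable \cite{GKWZ05}.

The weak-density axiom $\Da p\rightarrow\Da\Db p$ looks much milder. By means of \emph{windows}, Balbiani and Gasquet obtained $\PSPACE$-completeness when it is added to two copies of $\lo K$ \cite{BG25a}, and then when one or both copies are replaced by $\lo{K4}$ \cite{BG25b}. Windows have also been applied to other density axioms \cite{Gas25,Gas26}. In all this work the components are $\lo K$ or $\lo{K4}$, but the axiom is natural over other logics too. Over $\lo{KD45}$ it says that agent $a$ believes whatever she takes $b$ to believe. Over $\lo{GL}$ it is a theorem of the provability logic $\lo{GLB}$ \cite{Boolos93}. We therefore ask whether there is a transfer theorem behind the result of \cite{BG25b}.

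\paragraph{Results}
Write $L_a\rhd L_b$ for the weak-density combination of two transitive logics. The two sides behave very differently.
\begin{itemize}
\item $L_a\rhd\lo{K4}$ is decidable, has the FMP, or is Kripke complete exactly when $L_a$ has the same property (Theorem~\ref{th:left}).
\item On the right, a third logic intervenes: the closure $L_b^\circ$ of $L_b$ and of all formulas $\Box\theta\rightarrow\theta$ under modus ponens. Let $L_a$ be arboreal (Section~\ref{sec:basics}), let $L_b$ be \emph{any} transitive logic, and suppose $\Ba\bot\notin L_a\rhd L_b$. Then $L_a\rhd L_b$ is decidable iff $L_a$, $L_b$ and $L_b^\circ$ are. It is in $\PSPACE$ if these three logics are in $\PSPACE$ relative to an oracle that restricts the permitted types. There is also an exact criterion for the FMP and, for five choices of $L_a$, for Kripke completeness (Theorem~\ref{th:main}).
\item In particular, the $49$ combinations of $\lo{K4}$, $\lo{KD4}$, $\lo{GL}$, $\lo{K45}$, $\lo{KD45}$, $\lo{K4.3}$ and $\lo{GL.3}$ are in $\PSPACE$, although some of them are Kripke incomplete (Corollary~\ref{cor:49}).
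\item Decidability of the two components is not enough. There is a finitely axiomatizable transitive logic $\Lambda$ with polynomial-size models such that $L_a\rhd\Lambda$ is undecidable whenever $L_a$ is one of these seven logics, $\lo{S4}$, $\lo{Grz}$ or $\lo{S5}$ (Theorem~\ref{th:undec}).
\end{itemize}

\paragraph{Earlier ideas}
It is observed in \cite{BG25b} that, for transitive $R_b$, an infinite window can be folded onto one reflexive point. For a logic like $\lo{GL}$ no frame has such a point, so we take it from the canonical model. This is where $L_b^\circ$ comes from; $\lo{GL}^\circ$ is Solovay's logic $\lo S$ \cite{Sol76}. Treating the boxes of one component as atoms of the other is the standard method for fusions, and our oracle hypothesis is in the spirit of \cite{Spaan93}. Selection of maximal points is due to Fine \cite{Fine}, and the encoding of counter machines to Chagrov \cite[Ch.~16]{CZ97}. A similar transfer question, for the addition of a converse modality, is studied in \cite{Wol95}.

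After the definitions, Section~\ref{sec:left} treats the easy side as a warm-up. Sections~\ref{sec:windows} to~\ref{sec:analysis} prove the main transfer theorem, and Section~\ref{sec:undec} gives the undecidable combination.

\section{$L_a\rhd L_b$}

\paragraph{Syntax}
Formulas are built from atoms by means of $\bot,\neg,\wedge,\Ba,\Bb$, with the usual abbreviations. The degree of $\phi$ is $d(\phi)$ and its length is $|\phi|$. An $a$-formula is one without $\Bb$, and a $b$-formula is one without $\Ba$. We drop the index in unimodal contexts, and $\Box^+\phi$ stands for $\phi\wedge\Box\phi$.

\paragraph{Semantics}
All accessibility relations in this paper are transitive. We put $R(x)=\{y:xRy\}$ and say that $x$ \emph{sees} the points of $R(x)$. A \emph{dead end} sees nothing. A \emph{descending chain} is a finite or infinite sequence $x_0,x_1,\ldots$, possibly with repetitions, such that $x_{i+1}Rx_i$. A frame $(W,R_a,R_b)$ is \emph{weakly dense} if, for each $x$, every point of $R_a(x)$ has an $R_b$-predecessor in $R_a(x)$.

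\paragraph{Axiomatization}
A \emph{transitive logic} is a consistent normal unimodal logic containing $\Box p\rightarrow\Box\Box p$. Given transitive logics $L_a$ and $L_b$, written with $\Ba$ and $\Bb$ respectively, $L=L_a\rhd L_b$ is the least normal bimodal logic containing both of them and
\[De_{a,b}:\qquad \Da p\rightarrow\Da\Db p.\]
This Sahlqvist formula defines the weakly dense frames, and the canonical frame of $L$ is weakly dense. See \cite{CZ97} for such standard facts.

Since we do not assume Kripke completeness, we distinguish a \emph{$\Lambda$-frame}, which validates $\Lambda$, from a \emph{$\Lambda$-model}, in which all theorems of $\Lambda$ are true at all points. A formula is $\Lambda$-consistent iff it is true somewhere in a $\Lambda$-model. A model is an $L$-model as soon as all bimodal instances of $De_{a,b}$ and of the theorems of $L_a$ and $L_b$ are true at all its points.

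\paragraph{A decision problem}
For a unimodal logic $\Lambda$, normal or not, $\Cons_\Lambda$ is the following problem:
\begin{description}
\item[input:] formulas $A,B_1,\ldots,B_n$;
\item[oracle:] a set $G\subseteq\{0,1\}^n$, called the \emph{test};
\item[output:] determine whether $A\wedge\Box^+\bigvee_{g\in G}\bigwedge_iB_i^{g_i}$ is $\Lambda$-consistent,
\end{description}
where $B^1=B$ and $B^0=\neg B$. We say that $\Lambda$ is \emph{robustly in $\PSPACE$} if a single oracle machine solves this problem in space polynomial in its input. Queries have polynomial length, so by Savitch's theorem nondeterminism makes no difference.

\section{Basics}\label{sec:basics}

For a transitive logic $\Lambda$, let $\Lambda^\circ$ be the closure of $\Lambda\cup\{\Box\theta\rightarrow\theta:\theta\text{ a formula}\}$ under modus ponens. Necessitation is not applied.

\begin{proposition}[Properties of $\Lambda^\circ$]\label{prop:circ}
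\begin{enumerate}
\item\label{c:one} The following are equivalent: (i) $\psi$ is $\Lambda^\circ$-consistent; (ii) $\psi$ is true at a reflexive point of a $\Lambda$-model; (iii) $\psi$ is true along arbitrarily long descending chains in $\Lambda$-models.
\item\label{c:two} In the canonical model of $L_a\rhd L_b$, if $x\models\Da\chi$ then $R_a(x)$ contains an $R_b$-reflexive point satisfying $\Db\chi$.
\end{enumerate}
\end{proposition}
\begin{proof}
By transitivity, a formula $\Box\theta\rightarrow\theta$ fails at no more than one position of a descending chain. Hence any $n$ such formulas hold together at one of any $n+1$ positions, and (iii) implies (i). Lindenbaum's lemma gives (ii) from (i), and a constant chain gives (iii) from (ii).

For Item~\ref{c:two}, weak density yields an infinite $R_b$-descending chain $y_0,y_1,\ldots$ in $R_a(x)$ with $y_0\models\chi$. Every finite subset of
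\[\{\theta:\Ba\theta\in x\}\cup\{\Db\chi\}\cup\{\Bb\theta\rightarrow\theta:\theta\text{ a formula}\}\]
holds at some $y_i$. Any maximal consistent extension of this set is as required.\qed
\end{proof}

A transitive logic $\Lambda$ is \emph{hereditary} if it has the FMP and every subframe of a finite $\Lambda$-frame in which no new dead end appears is a $\Lambda$-frame. All of Fine's subframe logics \cite{Fine} are hereditary, and so are $\lo{KD4}$ and $\lo{KD45}$.

A \emph{forest} is a frame in which any two distinct points with a common successor are comparable. Clusters are allowed. In a forest:
\begin{description}
\item[(F1)] any two sets $R(x)$, $R(x')$ are nested or disjoint;
\item[(F2)] if $\emptyset\neq R(x')\subsetneq R(x)$ then $xRx'$.
\end{description}
For a set $X$ of points of a frame, $X^\bullet$ is the subframe $X$ together with a new irreflexive root that sees all of $X$.

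\begin{definition}
A hereditary logic $\Lambda$ is \emph{arboreal} if it is the logic of a class of finite forests, and $R(x)^\bullet$ is a $\Lambda$-frame for each point $x$ of each finite $\Lambda$-frame.
\end{definition}

The usual descriptions of their finite frames show that $\lo{K4}$, $\lo{KD4}$, $\lo{GL}$, $\lo{K45}$, $\lo{KD45}$, $\lo{K4.3}$ and $\lo{GL.3}$ are arboreal. Extensions of $\lo{S4}$ are not.

\begin{lemma}[Twins]\label{lem:twins}
Let $L_a$ be arboreal and let $R_a(z)=R_a(z')$ in some bimodal model. If all instances of theorems of $L_a$ hold at $z'$, then they hold at $z$.
\end{lemma}
\begin{proof}
Let $A\in L_a$. Choose a truth constant for each atom, and obtain $A'$ by putting it in place of those occurrences of the atom that lie outside all boxes. If $A'$ were refuted at a point $x$ of a finite $L_a$-frame, $A$ would be refuted at the root of $R(x)^\bullet$. So $A'\in L_a$. Given a substitution $\sigma$, choose for each $p$ the truth value of $\sigma(p)$ at $z$. Then $z\models\sigma(A)$ iff $z\models\sigma(A')$ iff $z'\models\sigma(A')$.\qed
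\end{proof}

For a bimodal formula $\chi$, the $a$-formula $\chi^a$ is obtained by replacing each outermost subformula $\Bb\theta$ with a new atom reserved for it. The $b$-formula $\chi^b$ is defined symmetrically. If the new atoms are interpreted like the formulas they replace, an $L$-model becomes an $L_a$-model and an $L_b$-model in which $\chi$, $\chi^a$ and $\chi^b$ agree.

Fix a formula $\phi$, and let $\Sigma_k$ be the set of its subformulas of degree at most $k$. A \emph{$k$-type} is a truth assignment to the atoms and boxed formulas in $\Sigma_k$; it determines a value for every formula in $\Sigma_k$. A \emph{$k$-pattern} is a truth assignment to the formulas of the form $\Ba\theta$ in $\Sigma_k$. We identify an assignment with the conjunction that describes it. The $k$-type of a point of an $L_a$-model is the unique $t$ such that $t^a$ holds there, and likewise for $L_b$-models and for patterns. ``Consistent'' on its own means $L$-consistent.

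\section{$L_a\rhd\lo{K4}$}\label{sec:left}

Let $L=L_a\rhd\lo{K4}$, where $L_a$ is any transitive logic. Types in this section are $d(\phi)$-types. Put $t\prec s$ if $s$ makes $\theta$ and $\Bb\theta$ true whenever $t$ makes $\Bb\theta$ true. This relation is transitive. Call a set $T$ of types \emph{closed} if, for each $t\in T$:
\begin{enumerate}
\item whenever $t$ makes $\Bb\theta$ false, some $s\in T$ with $t\prec s$ makes $\theta$ false;
\item the following formula is $L_a$-consistent:
\[t^a\wedge\Ba^+\Big(\bigvee_{s\in T}s^a\wedge\bigwedge_{s\in T}\big(\Da s^a\rightarrow\Da\textstyle\bigvee\{u^a:u\in T,\ u\prec s\}\big)\Big).\]
\end{enumerate}

\begin{lemma}\label{lem:left}
$\phi$ is consistent iff some member of some closed set makes it true.
\end{lemma}
\begin{proof}
The types realized in the canonical model form a closed set. Conversely, let $T$ be closed. For each $t\in T$ take an $L_a$-model generated by a point that satisfies the formula in Condition~2. On their disjoint union, let $xR_by$ iff the types of $x$ and $y$ are related by $\prec$. The frame is weakly dense by Condition~2. Induction on subformulas $\chi$ of $\phi$, using Condition~1, shows that $\chi$ and $\chi^a$ agree everywhere.

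For an arbitrary formula $\theta$, the truth value of $\Bb\theta$ at a point depends only on its type. Hence every formula defines the same set as some $a$-formula, and all bimodal instances of theorems of $L_a$ hold. So we have an $L$-model.\qed
\end{proof}

\begin{theorem}\label{th:left}
Let $L_a$ be a transitive logic. Then $L_a\rhd\lo{K4}$ is decidable, has the FMP, or is Kripke complete iff $L_a$ has the same property.
\end{theorem}
\begin{proof}
If $L_a$ is decidable, the closed sets can be computed. If the models used in Lemma~\ref{lem:left} are based on (finite) $L_a$-frames, the result is based on a (finite) $L$-frame. For the converses, $L$ is conservative over $L_a$: take the identity for $R_b$.\qed
\end{proof}

\section{Windows}\label{sec:windows}

Until the end of Section~\ref{sec:analysis}, $L_a$ is arboreal, $L_b$ is any transitive logic, and $L=L_a\rhd L_b$. We can no longer add $b$-edges freely, since nothing is known about the frames of $L_b$. Nor can we duplicate $a$-successors, since $L_a$ may be linear.

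Let $k\geq1$. A \emph{$k$-window} is a pair $(t,S)$, where $t$ is a $(k-1)$-type and $S$ is a set of $(k-1)$-types. It describes a $b$-reflexive point of type $t$ that sees all the types in $S$. It is \emph{admissible} if its \emph{window formula}
\[t^b\wedge\bigwedge_{s\in S}\Db s^b\wedge\Bb^+\bigvee\{\rho^b:\rho\text{ a consistent $(k-2)$-pattern}\}\]
is $L_b^\circ$-consistent. The last conjunct is omitted when $k\leq2$. Shrinking $S$ preserves admissibility.

Let $\Psi_k=\{\neg\theta:\Ba\theta\in\Sigma_k\}\cup\{\top\}$. A \emph{core} for a $k$-pattern $\pi$ is a model on a finite forest $(F,R)$ that validates $L_a$ and is generated by a point $r\models\pi^a$, with the following additional data. Write $t_x$ for the $(k-1)$-type of $x$. Some points $u$ carry an admissible $k$-window $(t_u,S_u)$, one window each, so that:
\begin{description}
\item[$(*)$] if $\psi\in\Psi_k$ and $x\models\Da\psi^a$, there are $y,u\in R(x)$ with $y\models\psi^a$ and $t_y\in S_u$.
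\end{description}
For $\psi\in\Psi_k$, let $\mathcal N_\psi$ consist of the inclusion-minimal sets among the $R(x)$ with $x\models\Da\psi^a$. By (F1), its members are pairwise disjoint, and
\begin{equation}\label{eq:min}
\text{if }y\in N\in\mathcal N_\psi,\quad y\models\psi^a\quad\text{and}\quad xRy,\quad\text{then }N\subseteq R(x).
\end{equation}

A window guarantees only one $b$-successor of each type. The next lemma shows that this is enough.

\begin{lemma}[Pruning]\label{lem:prune}
In every core for $\pi$ there are sets $U\subseteq X\subseteq R(r)$, where all points of $U$ carry windows, and a partition of $X$ into \emph{stars} $X_u\ni u$, for $u\in U$, such that:
\begin{enumerate}
\item\label{p:one} the points of a star have pairwise different types;
\item\label{p:two} if $y\in X_u\setminus\{u\}$, then $t_y\in S_u$ and every point that sees $y$ sees $u$;
\item\label{p:three} $X^\bullet$ is an $L_a$-frame and, if its root $r'$ is given the valuation of $r$, each $\chi^a$ with $\chi\in\Sigma_k$ keeps its value on $X$ and has at $r'$ the value it had at $r$.
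\end{enumerate}
\end{lemma}
\begin{proof}
For each $\psi\in\Psi_k$ and $N\in\mathcal N_\psi$, use $(*)$ to choose a point $u(\psi,N)\in N$ and a type $t(\psi,N)\in S_{u(\psi,N)}$ that makes $\psi$ true and is realized in $N$. Let $U$ be the set of points so chosen.

Now consider the distinct pairs $(N,t)$ of the form $(N,t(\psi,N))$. For each such pair, unless $U\cap N$ contains a point of type $t$, pick one $y\in N$ of type $t$ and put it in the star of $u(\psi,N)$, for one $\psi$ giving rise to the pair. Note that $y\notin U$. By (\ref{eq:min}), $N$ is the least set $R(x)$ containing $y$, so no point is picked twice. Let $X$ consist of $U$ and the picked points.

Item~\ref{p:two} follows from (\ref{eq:min}). For Item~\ref{p:one}, a point picked for $(N,t)$ differs in type from the centre $u$ of its star, because $u\in U\cap N$. Suppose $y_1,y_2\in X_u$ were picked for $(N_1,t)$ and $(N_2,t)$. Both sets contain $u$, so we may assume $N_1\subseteq N_2$. Then $y_1$ is a point of $N_2$ of type $t$, and (\ref{eq:min}) gives $N_2\subseteq N_1$. Hence the pairs coincide and $y_1=y_2$.

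Finally, if $x\models\Da\psi^a$, then $R(x)$ includes some $N\in\mathcal N_\psi$, and $X\cap N$ contains a point satisfying $\psi^a$. Truth values are therefore preserved, by induction on $\chi$. The case $\psi=\top$ shows that the subframe $X^\bullet$ of $R(r)^\bullet$ has no new dead end. So it is an $L_a$-frame.\qed
\end{proof}

Condition $(*)$ mentions exponentially many types, but a short formula can express it. For $\psi\in\Psi_k$ take new atoms $\mathsf y_\psi$, $\mathsf u_\psi$ and $\mathsf r_{\psi,\beta}$, where $\beta$ ranges over the atoms and boxed formulas in $\Sigma_{k-1}$. At each point, the atoms $\mathsf r_{\psi,\beta}$ spell out a $(k-1)$-type $s_\psi$. A point $x$ at which some $\mathsf u_\psi$ holds is said to \emph{display} the window $(t_x,\{s_\psi:x\models\mathsf u_\psi\})$. Put
\begin{align*}
c_\psi={}&\Da(\mathsf y_\psi\wedge\psi^a)\wedge\Da\mathsf u_\psi\wedge
\bigwedge_\beta\Big(\Ba\big((\mathsf y_\psi\rightarrow\beta^a)\wedge(\mathsf u_\psi\rightarrow\mathsf r_{\psi,\beta})\big)\\
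&\hspace{4cm}\vee\Ba\big((\mathsf y_\psi\rightarrow\neg\beta^a)\wedge(\mathsf u_\psi\rightarrow\neg\mathsf r_{\psi,\beta})\big)\Big),\\
\Delta_k={}&\bigwedge_{\psi\in\Psi_k}\Ba^+(\Da\psi^a\rightarrow c_\psi\vee\Da c_\psi).
\end{align*}
The length of $\Delta_k$ is polynomial in $|\phi|$.

\begin{lemma}[Encoding]\label{lem:code}
A $k$-pattern $\pi$ has a core iff $\pi^a\wedge\Delta_k$ holds at the root of an $L_a$-model in which all displayed windows are admissible.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ The condition on displayed windows is expressed by an $a$-formula, so we may take the model on a finite forest validating $L_a$. Let each point carry the window it displays. If $x\models\Da\psi^a$, then $c_\psi$ holds at $x$ or at a successor of $x$. The witnesses $y,u$ of its two diamonds lie in $R(x)$, and $s_\psi$ at $u$ equals $t_y$. This is $(*)$.

$(\Rightarrow)$ For each $\psi$ and each $N\in\mathcal N_\psi$, choose $y,u\in N$ by $(*)$. Make $\mathsf y_\psi$ true at $y$, make $\mathsf u_\psi$ true at $u$, and let $s_\psi$ at $u$ be $t_y$. Elsewhere these atoms are false. The members of $\mathcal N_\psi$ are disjoint, so the choices do not conflict, and $c_\psi$ holds at each $x'$ with $R(x')\in\mathcal N_\psi$. If $x\models\Da\psi^a$, then $R(x)$ includes such an $R(x')$. Either the two sets are equal or, by (F2), $xRx'$. So $\Delta_k$ holds. Every displayed window is obtained by shrinking an admissible one.\qed
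\end{proof}

\section{Algorithm}

Each function below makes one call to $\Cons$, and answers the oracle queries of that call by running another function. The formulas $B_i$, which we leave implicit, are those needed to read off the pattern or the displayed window of a point. The initial call is $\Sat(\phi)$, and $d=\max(1,d(\phi))$.

\begin{algorithm}[H]
\caption{Decides whether $\phi$ is consistent}
\begin{algorithmic}
\Function{$\Sat$}{$\phi$}
\State return $\Cons_{L_b}(\phi^b)$ with the test:
\State \hspace{1cm}$\SatP(d,\rho)$, where $\rho$ is the $d$-pattern of the point
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Decides whether a $k$-pattern is consistent}
\begin{algorithmic}
\Function{$\SatP$}{$k,\pi$}
\State return $\Cons_{L_a}(\pi^a\wedge\Delta_k)$ with the test:
\State \hspace{1cm}if the point displays a window $w$, then $\SatW(k,w)$
\EndFunction
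\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Decides whether a $k$-window is admissible}
\begin{algorithmic}
\Function{$\SatW$}{$k,(t,S)$}
\State return $\Cons_{L_b^\circ}(t^b\wedge\bigwedge_{s\in S}\Db s^b)$ with the test:
\State \hspace{1cm}if $k\geq3$, then $\SatP(k-2,\rho)$, where $\rho$ is the $(k-2)$-pattern of the point
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\begin{lemma}[Soundness]\label{lem:sound}
For $k\geq1$, every consistent $k$-pattern $\pi$ has a core.
\end{lemma}
\begin{proof}
For a window $w=(t,S)$, put $\hat w=t\wedge\bigwedge_{s\in S}\Db s\wedge\Bb\bigvee S$. Each point of the canonical model of $L$ satisfies exactly one $\hat w$. If the point is $R_b$-reflexive, this $w$ is admissible, by Prop.~\ref{prop:circ}.\ref{c:one} and because all patterns realized in the model are consistent.

Interpret a new atom $e_w$ like $\hat w$. By Prop.~\ref{prop:circ}.\ref{c:two}, the formulas
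\[\Da s^a\rightarrow\Da\bigvee\{e_{(t,S)}:(t,S)\text{ admissible},\ s\in S\}\]
are true everywhere, for all $(k-1)$-types $s$. So are the formulas $e_{(t,S)}\rightarrow t^a$, and $\neg(e_w\wedge e_{w'})$ for $w\neq w'$. Let $\Gamma$ be the conjunction of all these formulas. Then $\pi^a\wedge\Ba^+\Gamma$ is $L_a$-consistent, and so it holds at the root of a model on a finite forest validating $L_a$. Let $u$ carry $w$ when $w$ is admissible and $u\models e_w$. This is a core.\qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Every $k$-pattern $\pi$ that has a core is consistent.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:prune}. We take the disjoint union of the following models.
\begin{itemize}
\item For each $u\in U$, an $L_b$-model $M_u$ generated by a reflexive point $\bar u$ that satisfies the window formula of $(t_u,S_u)$. For $y\in X_u\setminus\{u\}$, choose $\bar y\in R_b(\bar u)$ of type $t_y$. We call $\bar v$ the \emph{representative} of $v\in X$.
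\item An arbitrary $L_b$-model $M_0$.
\item If $k\geq3$, for each consistent $(k-2)$-pattern $\rho$, an $L$-model $N_\rho$ with a point $z_\rho\models\rho$.
\end{itemize}
A point of $M_u$ \emph{imitates} $v\in X_u$ if its $(k-1)$-type is $t_v$. By Lemma~\ref{lem:prune}.\ref{p:one} it imitates at most one $v$, and distinct points of $X$ have distinct representatives. All points of $M_0$ imitate $r'$. If $k\leq2$, so do the points of the $M_u$ that imitate nothing so far. For $z$ in $M_0$ or in some $M_u$, define
\[R_a(z)=\begin{cases}
\{\bar y: v\text{ sees }y\text{ in }X^\bullet\}&\text{if $z$ imitates $v$,}\\
R_a(z_\rho)&\text{if $z$ imitates nothing and has $(k-2)$-pattern $\rho$.}
\end{cases}\]
In the second case $\rho$ is consistent, by the window formula. The relation $R_a$ is transitive, and each $N_\rho$ is a generated submodel.

\smallskip\noindent\emph{The result is an $L$-model.} Only the points outside the $N_\rho$ need checking.

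A point that imitates $r'$ generates, under $R_a$, a copy of $X^\bullet$. So the instances of $L_a$ hold at such points and at all representatives. Every other point has the same $a$-successors as a representative or as some $z_\rho$, and Lemma~\ref{lem:twins} applies.

Within $M_0$ or one $M_u$, the set $R_a(z)$ depends only on the $(k-1)$-type of $z$. Hence every bimodal formula defines there the same set as some $b$-formula, and the instances of $L_b$ hold.

Suppose $z$ imitates $v$ and $zR_a\bar y$ with $y\in X_u$. Then $zR_a\bar u$ by Lemma~\ref{lem:prune}.\ref{p:two}, and $\bar uR_b\bar y$, also when $y=u$. So the instances of $De_{a,b}$ hold at $z$. If $R_a(z)=R_a(z_\rho)$, they hold at $z$ because they hold at $z_\rho$.

\smallskip\noindent\emph{Truth.} We prove the following together, by induction on $\chi$:
\begin{description}
\item[(I)] if $\chi\in\Sigma_{k-2}$, $u\in U$ and $z\in M_u$, then $z\models\chi$ iff $z\models\chi^b$;
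\item[(II)] if $\chi\in\Sigma_{k-1}$ and $v\in X$, then $\bar v\models\chi$ iff $v\models\chi^a$.
\end{description}
Atoms and Boolean connectives are immediate. If $\chi=\Bb\theta$, then $\theta\in\Sigma_{k-2}$, so by (I) for $\theta$ the formulas $\chi$ and $\chi^b$ agree throughout $M_u$. This gives (I), and also (II), since $\bar v$ has type $t_v$.

Let $\chi=\Ba\theta$. By (II) for $\theta$, a point that imitates $v$ satisfies $\chi$ iff $v\models\chi^a$. This gives (II). In (I) we must have $k\geq3$. If $z$ imitates $v$, it then has type $t_v$, and (I) follows. Otherwise $z\models\chi$ iff $z_\rho\models\chi$ iff $z\models\chi^b$.

Finally, let $\Ba\theta\in\Sigma_k$. By (II) for $\theta$, a point of $M_0$ satisfies $\Ba\theta$ iff $r'\models(\Ba\theta)^a$. Thus the points of $M_0$ satisfy $\pi$.\qed
\end{proof}

\begin{lemma}\label{lem:top}
$\phi$ is consistent iff $\phi^b\wedge\Bb^+\bigvee\{\rho^b:\rho\text{ a consistent $d$-pattern}\}$ is $L_b$-consistent.
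\end{lemma}
\begin{proof}
From left to right, use the canonical model. Conversely, take an $L_b$-model $M$ generated by a point that satisfies the formula. For each consistent $d$-pattern $\rho$, add an $L$-model with a point $z_\rho\models\rho$, and put $R_a(z)=R_a(z_\rho)$ for all $z\in M$ of pattern $\rho$. As in Lemma~\ref{lem:complete}, this is an $L$-model, and $\chi$ agrees with $\chi^b$ on $M$ for all $\chi\in\Sigma_d$.\qed
\end{proof}

\begin{lemma}\label{lem:space}
If $L_a$, $L_b$ and $L_b^\circ$ are decidable, then $\Sat$ decides $L$-consistency. If they are robustly in $\PSPACE$, it runs in polynomial space.
\end{lemma}
\begin{proof}
For decidable $\Lambda$, the problem $\Cons_\Lambda$ is solved by running the test on all of $\{0,1\}^n$. By induction on $k$, $\SatW(k,\cdot)$ decides admissibility and then, by Lemmas~\ref{lem:code}, \ref{lem:sound} and~\ref{lem:complete}, $\SatP(k,\cdot)$ decides consistency. Lemma~\ref{lem:top} gives the correctness of $\Sat$.

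The recursion has depth at most $d+2$. A displayed window has at most $|\Psi_k|$ types in its second component. So every input to $\Cons$, at any depth, has length bounded by one fixed polynomial in $|\phi|$, and each active call needs polynomial space.\qed
\end{proof}

\begin{lemma}[Converse reductions]\label{lem:back}
Suppose $\Ba\bot\notin L$. Then $L$ is conservative over $L_a$ and $L_b$, and a $b$-formula $\psi$ is $L_b^\circ$-consistent iff $\Da\top\wedge\Ba\psi$ is consistent. Moreover, $\Ba\bot\notin L$ iff $\Box\bot\notin L_a$ and $L_b^\circ$ is consistent.
\end{lemma}
\begin{proof}
If $\Da\top\wedge\Ba\psi$ is consistent, then $\psi$ is $L_b^\circ$-consistent by Prop.~\ref{prop:circ}.

Let $M$ be an $L_b$-model with a reflexive point $o$, and let $(F,R)$ be a finite $L_a$-frame. On $F\times M$, let $R_b$ act within each copy $\{x\}\times M$, and put $R_a(x,z)=R(x)\times\{o\}$. This frame is weakly dense, and it validates $L_a$ by Lemma~\ref{lem:twins}. Let the valuation either be that of $M$ on each copy, or depend only on $x$. Each formula $\Ba\theta$ is constant on each copy, so in both cases we get an $L$-model.

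With the first valuation, $\Da\top\wedge\Ba\psi$ is satisfied provided that $o\models\psi$ and $R\neq\emptyset$. Such a frame $F$ exists iff $\Box\bot\notin L_a$. This proves both equivalences, the second by taking $\psi=\top$. With the second valuation, $(x,z)$ and $x$ satisfy the same $a$-formulas, so $L$ is conservative over $L_a$. Conservativity over $L_b$ follows from Lemma~\ref{lem:top}, the empty pattern being consistent.\qed
\end{proof}

\begin{theorem}\label{th:main}
Let $L_a$ be arboreal, let $L_b$ be a transitive logic, and suppose that $L=L_a\rhd L_b$ does not contain $\Ba\bot$.
\begin{enumerate}
\item\label{m:dec} $L$ is decidable iff $L_a$, $L_b$ and $L_b^\circ$ are decidable.
\item\label{m:space} If $L_a$, $L_b$ and $L_b^\circ$ are robustly in $\PSPACE$, then $L$ is in $\PSPACE$.
\item\label{m:fmp} $L$ has the FMP iff $L_b$ has the FMP and every $L_b^\circ$-consistent formula is satisfiable at a reflexive point of a finite $L_b$-frame.
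\item\label{m:kripke} Let $L_a$ be $\lo{K4}$, $\lo{KD4}$, $\lo{GL}$, $\lo{K45}$ or $\lo{KD45}$. Then $L$ is Kripke complete iff $L_b$ is Kripke complete and every $L_b^\circ$-consistent formula holds along an infinite descending chain in a model on an $L_b$-frame.
\end{enumerate}
\end{theorem}
\begin{proof}
Items~\ref{m:dec} and~\ref{m:space} follow from Lemmas~\ref{lem:space} and~\ref{lem:back}.

If $\Da\top\wedge\Ba\psi$ holds in a weakly dense frame, then $\psi$ holds along an infinite $R_b$-descending chain. In a finite frame, this chain contains a reflexive point. With Lemma~\ref{lem:back}, this gives necessity in Items~\ref{m:fmp} and~\ref{m:kripke}.

For sufficiency in Item~\ref{m:fmp}, we show by induction on $k$ that each consistent $k$-pattern is satisfiable in a finite $L$-frame. The pattern has a core by Lemma~\ref{lem:sound}. In Lemma~\ref{lem:complete}, take $M_0$ and the $M_u$ on finite $L_b$-frames, and the $N_\rho$ on finite $L$-frames. The resulting frame is finite and weakly dense, and it validates $L_b$. It validates $L_a$ because the argument given for $L_a$ applies to every valuation. The same holds for the construction of Lemma~\ref{lem:top}.

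For Item~\ref{m:kripke}, argue in the same way with arbitrary frames, and with one change. Let $M_u$ be generated by a descending chain $\bar u_0,\bar u_1,\ldots$ along which the window formula holds. Choose the points $\bar y$ in $R_b(\bar u_0)$, and count every $\bar u_i$ as a representative of $u$ when defining $R_a$. Weak density holds because $\bar u_0R_b\bar y$ and $\bar u_{i+1}R_b\bar u_i$. The copy of $X^\bullet$ is replaced by a frame in which some points are duplicated. This preserves transitivity, seriality, Euclideanness and converse well-foundedness, so $L_a$ remains valid. Claim (II) now holds for all representatives, with the same proof.\qed
\end{proof}

For many logics, the conditions on $L_b^\circ$ in Items~\ref{m:dec}, \ref{m:space} and~\ref{m:kripke} come for free, because a short chain can always be prolonged.

\begin{lemma}\label{lem:chain}
Let $\Lambda$ be hereditary and axiomatized over $\lo{K4}$ by a formula $Ax$ with at most $c\geq1$ boxed subformulas. Let $A$ have $n$ distinct boxed subformulas. If $A$ holds along a descending chain of $(n+1)(c+2)$ points in a $\Lambda$-model, then it holds along an infinite descending chain in a model on a $\Lambda$-frame.
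\end{lemma}
\begin{proof}
The hypothesis says that a formula $A\wedge\D(A\wedge\D(\cdots))$ is $\Lambda$-consistent, so we may assume that the frame is a finite $\Lambda$-frame. If a point of the chain is reflexive, we are done. Otherwise, note that the set of true boxed subformulas of $A$ varies monotonically along the chain. So it is the same at $c+2$ consecutive points $z_0,\ldots,z_{c+1}$.

Let $G_m$ consist of $\{z_0\}\cup R(z_0)$ with a chain of $m$ irreflexive points below it. By heredity, $G_{c+1}$ validates $\Lambda$, and so do its generated subframes $G_j$ for $j\leq c$. Suppose $Ax$ fails at one of the $m$ added points of $G_m$. Among the added points, keep only that one and, for each subformula $\Box\theta$ of $Ax$, the one nearest to $z_0$ that refutes $\theta$, if any. This refutes $Ax$ in some $G_j$ with $j\leq c+1$, which is impossible. Hence all the $G_m$ validate $\Lambda$, and so does their union.

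Give every added point the valuation of $z_1$. If a subformula $\Box\theta$ of $A$ was true at $z_1$, then it was true at $z_2$, so $\theta$ held at $z_1$, at $z_0$ and on $R(z_0)$. If it was false at $z_1$, then it was false at $z_0$ and has a witness in $R(z_0)$. By induction, all added points satisfy the same subformulas of $A$ as $z_1$ did.\qed
\end{proof}

\begin{corollary}\label{cor:her}
Let $L_a$ be arboreal, and let $L_b$ be hereditary and finitely axiomatizable. Then $L_a\rhd L_b$ is decidable if $L_a$ is, and it is in $\PSPACE$ if $L_a$ and $L_b$ are robustly in $\PSPACE$.
\end{corollary}
\begin{proof}
$L_b$ is decidable, since it is finitely axiomatizable and has the FMP. By Prop.~\ref{prop:circ} and Lemma~\ref{lem:chain}, $\Cons_{L_b^\circ}$ reduces to $\Cons_{L_b}$ with the same test, on replacing $A$ with $A\wedge\D(A\wedge\D(\cdots))$. This formula has polynomial length, because the test contributes only one boxed subformula besides those of the $B_i$. Apply Lemma~\ref{lem:space}.\qed
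\end{proof}

\begin{corollary}\label{cor:49}
Let each of $L_a,L_b$ be one of $\lo{K4}$, $\lo{KD4}$, $\lo{GL}$, $\lo{K45}$, $\lo{KD45}$, $\lo{K4.3}$, $\lo{GL.3}$. Then $L_a\rhd L_b$ is in $\PSPACE$, and it is $\PSPACE$-complete if a component is among the first three. The logic $\lo{GL}\rhd\lo{GL}$ is Kripke complete but lacks the FMP. The logics $\lo{K4.3}\rhd\lo{GL}$ and $\lo{GL.3}\rhd\lo{GL}$ are Kripke incomplete.
\end{corollary}
\begin{proof}
All seven logics are robustly in $\PSPACE$. For the first three, run the usual depth-first search \cite{Ladner77,CZ97} on truth assignments to the subformulas of $A,B_1,\ldots,B_n$, discarding those that fail the test. For the other four, take a finite rooted model. Keep its root and, for each subformula $\Box\theta$ and for $\Box\bot$, a last point refuting $\theta$. This gives a model of linear size in which the retained points satisfy the same subformulas, and such a model can be guessed and tested. Corollary~\ref{cor:her} now gives the upper bound. The first three logics are $\PSPACE$-hard \cite{Ladner77,CZ97}, and Lemma~\ref{lem:back} transfers hardness.

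The claim on $\lo{GL}\rhd\lo{GL}$ follows from Theorem~\ref{th:main} and Lemma~\ref{lem:chain}, since $\lo{GL}$-frames are irreflexive. In the last two logics, $\Da\top\wedge\Ba\Ba\bot$ is consistent, by conservativity. In a frame for either of them, a point satisfying it would have exactly one $a$-successor, and weak density would make that successor $R_b$-reflexive.\qed
\end{proof}

\section{An undecidable combination}\label{sec:undec}

We now construct a transitive logic $\Lambda$ in $\lo{coNP}$ such that $\Lambda^\circ$ is undecidable. Its axioms run a counter machine, as in Chagrov's method \cite[Ch.~16]{CZ97}, but each step of the machine costs one step along a descending chain. A single formula can force only a few steps, whereas weak density forces all of them.

Fix a deterministic machine with counters $1,2$ and states $3,\ldots,m$, where $3$ is initial and $m\geq4$ is halting, for which halting from $(3,n,0)$ is undecidable \cite{Minsky67}. In each state $q\neq m$, either it increments a counter and goes to $q'$, or it decrements a counter and goes to $q'$, going instead to $q''$ if that counter is zero.

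\paragraph{Sorts}
Define the following formulas without atoms:
\begin{gather*}
A_j=\D^j\top\wedge\Box^{j+1}\bot,\qquad \mu=\D(\D\top\wedge\Box\D\top)\wedge\D A_0,\\
G_j=\mu\wedge\neg\D\mu\wedge\D A_j\wedge\neg\D A_{j+1}.
\end{gather*}
For $I\subseteq J=\{1,\ldots,m\}$, let $[I]=\bigwedge_{j\in I}\D G_j\wedge\bigwedge_{j\in J\setminus I}\neg\D G_j$. The \emph{sorts} are $C_i=[\{i\}]$ for each counter $i$, $S_q=[\{1,2,q\}]$ for each state $q$, and $Y=[J]$. They are pairwise incompatible, and $\lo{K4}$ proves $\D Y\rightarrow Y$. Put $S=\bigvee_qS_q$ and
\[\D_i\theta=\D(C_i\wedge\theta),\qquad\tau_i(\theta)=\D_i\theta\wedge\neg\D_i\D_i\theta,\qquad\sigma_q(\theta_1,\theta_2)=S_q\wedge\tau_1(\theta_1)\wedge\tau_2(\theta_2).\]
The \emph{code} of a configuration $(q,l_1,l_2)$ is $\sigma_q(\D_1^{l_1}\top,\D_2^{l_2}\top)$. An increment of counter $1$ gives the \emph{rule} $\sigma_q(p_1,p_2)\Rightarrow\sigma_{q'}(\D_1p_1,p_2)$. A decrement gives the two rules
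\[\sigma_q(\D_1p_1,p_2)\Rightarrow\sigma_{q'}(p_1,p_2),\qquad\sigma_q(\top,p_2)\Rightarrow\sigma_{q''}(\top,p_2).\]
Counter $2$ is treated symmetrically.

\paragraph{The logic}
For $N$ without atoms, let $bw_k(N)$ be the Sahlqvist formula
\[\bigwedge_{0\leq i\leq k}\D(N\wedge p_i)\rightarrow\bigvee_{i\neq j}\D\big(N\wedge p_i\wedge(p_j\vee\D p_j)\big).\]
It says that no point sees $k+1$ pairwise incomparable $N$-points. Let $\Lambda$ be the normal extension of $\lo{K4}$ by:
\begin{description}
\item[$(\Lambda1)$] $\neg S_m$ and $\D S\rightarrow Y$;
\item[$(\Lambda2)$] $bw_1(C_1)$, $bw_1(C_2)$, $bw_1(Y)$ and $bw_{m+5}(\neg S)$;
\item[$(\Lambda3)$] $\D(Y\wedge p)\rightarrow\D(Y\wedge p\wedge\neg\D(Y\wedge p))$;
\item[$(\Lambda4)$] $\D(Y\wedge\D\sigma)\rightarrow\D\sigma'$, for each rule $\sigma\Rightarrow\sigma'$.
\end{description}

Consider a frame satisfying the conditions expressed by $(\Lambda2)$, and let $R_i(w)$ be the set of $C_i$-points seen by $w$. A point $c\in R_i(w)$ is \emph{first} in $R_i(w)$ if it sees all the other points of this set. An irreflexive first point is the only first point, and we then call it $\tp_i(w)$.

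An $S_q$-point $s$ with $q\neq m$ is \emph{active} if $\tp_1(s)$ and $\tp_2(s)$ exist and, in case $q$ decrements $i$, either $\tp_i^2(s)=\tp_i(\tp_i(s))$ exists or $R_i(\tp_i(s))=\emptyset$. Let $i$ be the counter on which $q$ acts. A point $s'$ \emph{follows} an active $s$ if it has the same $\tp_{3-i}$ and:
\begin{itemize}
\item for an increment, $s'\models S_{q'}$ and $\tp_i^2(s')=\tp_i(s)$;
\item for a decrement where $\tp_i^2(s)$ exists, $s'\models S_{q'}$ and $\tp_i(s')=\tp_i^2(s)$;
\item for a decrement where $R_i(\tp_i(s))=\emptyset$, $s'\models S_{q''}$ and $\tp_i(s')=\tp_i(s)$.
\end{itemize}
The condition corresponding to $(\Lambda4)$ is:
\begin{description}
\item[$(\dagger)$] if $yRy'Rs$, $y'\models Y$ and $s$ is active, then $y$ sees a point that follows $s$.
\end{description}

\begin{lemma}\label{lem:corr}
A frame that validates $(\Lambda2)$ and satisfies $(\dagger)$ validates $(\Lambda4)$. The canonical frame of $\Lambda$ satisfies $(\dagger)$, and in it every nonempty $R_i(w)$ has a first point.
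\end{lemma}
\begin{proof}
Call a $C_i$-point \emph{$\theta$-last} if it satisfies $\theta\wedge\neg\D_i\theta$. By $bw_1(C_i)$, each point sees at most one $\theta$-last point. For the same reason, $w\models\tau_i(\theta)$ iff $\tp_i(w)$ exists and is $\theta$-last. Applying this twice, $w\models\tau_i(\D_i\theta)$ iff $\tp_i^2(w)$ exists and is $\theta$-last. Hence a point that satisfies the left side of a rule is active, and any point following it satisfies the right side. This proves the first claim.

The canonical frame satisfies the conditions of $(\Lambda2)$. Each of its irreflexive points contains some $\theta\wedge\Box\neg\theta$, so each irreflexive $C_i$-point is $\theta$-last for some $\theta$. Thus an active $s$ satisfies an instance of the left side of the appropriate rule. If $yRy'Rs$ and $y'\models Y$, then by $(\Lambda4)$ some $s'\in R(y)$ satisfies the same instance of the right side. Since $\theta$-last points are unique in $R(y)$, $s'$ follows $s$.

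Finally, let $R_i(w)\neq\emptyset$. By $bw_1(C_i)$, every finite subset of
\[\{\theta:\Box\theta\in w\}\cup\{C_i\}\cup\{\theta\vee\D\theta:\theta\text{ holds somewhere in }R_i(w)\}\]
holds at a point of $R_i(w)$. Let $c\in R_i(w)$ contain the whole set, and let $c'\neq c$ be in $R_i(w)$. Take $\eta\in c'\setminus c$. For each $\theta\in c'$ we have $(\theta\wedge\eta)\vee\D(\theta\wedge\eta)\in c$, hence $\D\theta\in c$. So $cRc'$.\qed
\end{proof}

\begin{lemma}\label{lem:np}
Every $\Lambda$-consistent formula $A$ is satisfiable in a $\Lambda$-frame with $O(|A|^3)$ points, and $\Lambda$-consistency is in $\lo{NP}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of the subformulas of $A$ and of the sorts. Take $r\models A$ in the canonical model. If $r\models Y$, then by $(\Lambda3)$ we may assume that $r$ is irreflexive. We select $r$ and the following points of $R(r)$.

\smallskip\noindent\emph{Step 1.} For each $\Box\theta\in\Sigma$, select the point satisfying $Y\wedge\neg\theta\wedge\neg\D(Y\wedge\neg\theta)$, if there is one. It is unique and irreflexive. By $(\Lambda3)$, it is seen by every point of $\{r\}\cup R(r)$ that sees a $Y$-point refuting $\theta$. List the selected $Y$-points as a descending chain $y_0,\ldots,y_l$, where $l\leq|\Sigma|$. The list is empty if $r\not\models Y$.

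\smallskip\noindent\emph{Step 2.} For each $\Box\theta\in\Sigma$, let $P$ be the set of points of $R(r)$ satisfying $\neg Y\wedge\neg S\wedge\neg\theta$. In a transitive canonical model, each point of a definable set is, or sees, a maximal point of that set \cite{Fine,CZ97}. By $(\Lambda2)$, the maximal points of $P$ lie in at most $m+5$ clusters. Select one point of $P$ from each of these clusters.

\smallskip\noindent\emph{Step 3.} Starting from $Z_{-1}=\emptyset$, define sets $Z_j\subseteq R(y_j)$ of $S$-points by adding to $Z_{j-1}$:
\begin{itemize}
\item for each $\Box\theta\in\Sigma$, an $S$-point of $R(y_j)$ refuting $\theta$, if there is one;
\item for each active point added at stage $j-1$, a point of $R(y_j)$ that follows it.
\end{itemize}
The latter exists by $(\dagger)$. Stage $j$ adds at most $(j+1)|\Sigma|$ points. Select all of $Z_l$.

\smallskip\noindent\emph{Step 4.} For each selected $S$-point $s$ and each $i\in\{1,2\}$, select a first point $c$ of $R_i(s)$ and a first point of $R_i(c)$, whenever these sets are nonempty.

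\smallskip
In all, $O(|\Sigma|^3)$ points are selected. Restrict the model to them, and delete the edges from each $y_j$ to the $S$-points outside $Z_j$. By $(\Lambda1)$ only $Y$-points see $S$-points, and the $Z_j$ increase with $j$, so the relation remains transitive. Steps 1 to 3 leave every selected point with a witness for each $\Box\theta\in\Sigma$ that it refutes. Hence the formulas of $\Sigma$ keep their truth values, and in particular the sorts are preserved.

The finite frame therefore validates $(\Lambda1)$. It validates $(\Lambda2)$ because no edge between $\neg S$-points was deleted, and $(\Lambda3)$ because its $Y$-points are irreflexive. By Step~4, for a selected $S$-point $s$, the existence and values of $\tp_i(s)$ and $\tp_i^2(s)$ and the emptiness of $R_i(\tp_i(s))$ are unchanged. So ``active'' and ``follows'' are unchanged. Now suppose that $y$ sees a $Y$-point $y'$ which sees an active $s$. Then $y=y_j$ and $y'=y_{j'}$ with $j'<j$. Thus $s\in Z_{j-1}$, and $Z_j$ contains a point following $s$. This is $(\dagger)$, so $(\Lambda4)$ is valid.

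The conditions just verified imply the validity of $\Lambda$ and can be checked in polynomial time. It therefore suffices to guess the model.\qed
\end{proof}

\begin{theorem}\label{th:undec}
The transitive logic $\Lambda$ is finitely axiomatizable, has polynomial-size models and is $\lo{coNP}$-complete, but $\Lambda^\circ$ is undecidable. If a transitive logic $L_a$ is valid in the countably infinite cluster, or in some chain of two one-point clusters (reflexive or not), then $L_a\rhd\Lambda$ is undecidable.
\end{theorem}
\begin{proof}
Fix $n$. Let $\kappa_j$ be the code of the $j$-th configuration of the run from $(3,n,0)$, and put $\psi_n=Y\wedge\D\kappa_0$. We show that $\psi_n$ is $\Lambda^\circ$-consistent iff the run is infinite, and that the same holds for the $(L_a\rhd\Lambda)$-consistency of $\Da\psi_n$.

Suppose the run halts after $h$ steps. By $(\Lambda4)$, for $j<h$ the logic $\Lambda$ proves
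\[\D(Y\wedge\D\kappa_j)\rightarrow Y\wedge\D\kappa_{j+1},\]
and by $(\Lambda1)$ it proves $\neg\kappa_h$. So it proves $\neg\D^h\psi_n$. It follows that $\neg\psi_n\in\Lambda^\circ$. Since $De_{a,b}$ yields $\Da\psi_n\rightarrow\Da\Db^h\psi_n$, also $\neg\Da\psi_n\in L_a\rhd\Lambda$.

Suppose the run is infinite. Let $F_n$ be the transitive closure of the frame with:
\begin{itemize}
\item a reflexive point $e$, and points $a_0,\ldots,a_m$, where $a_{j+1}$ sees $a_j$;
\item for $j\in J$, a point $g_j$ that sees $e$ and $a_j$;
\item for $i\in\{1,2\}$ and $l\geq0$, points $c^i_l$, where $c^i_0$ sees $g_i$ and $c^i_{l+1}$ sees $c^i_l$;
\item for $j\geq0$, a point $s_j$ that sees $g_q$, $c^1_{l_1}$ and $c^2_{l_2}$, where $(q,l_1,l_2)$ is the $j$-th configuration;
\item for $j\geq0$, a point $y_j$ that sees $s_j$, $g_1,\ldots,g_m$ and, if $j>0$, $y_{j-1}$.
\end{itemize}
Here $A_j$ holds only at $a_j$, the formula $\D\top\wedge\Box\D\top$ only at $e$, and $G_j$ only at $g_j$. So the $C_i$-points are the $c^i_l$, the $S$-points are the $s_j$, and the $Y$-points are the $y_j$. Axioms $(\Lambda1)$ and $(\Lambda3)$ are clearly valid. So is $(\Lambda2)$, since the $\neg S$-points are covered by $m+5$ chains. As $s_{j+1}$ follows $s_j$, condition $(\dagger)$ holds. Thus $F_n$ is a $\Lambda$-frame. The formula $\psi_n$ holds at every $y_j$, so it is $\Lambda^\circ$-consistent by Prop.~\ref{prop:circ}.

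If $L_a$ is valid in the infinite cluster, let $R_a$ be universal on $F_n$. Every point of $F_n$ has an $R_b$-predecessor, so this is an $(L_a\rhd\Lambda)$-frame, and it satisfies $\Da\psi_n$.

If $L_a$ is valid in a two-point chain, take a $\Lambda$-model generated by a reflexive point $o\models\psi_n$. Let $Q$ be the set of all its points if the upper point of the chain is reflexive, and the set of its $\neg Y$-points otherwise. The set $Q$ is nonempty, because $o$ sees a dead end. For $z\in Q$, put $R_a(z)=\{z,o\}$ if the root of the chain is reflexive, and $R_a(z)=\{o\}$ otherwise. For $z\notin Q$, put $R_a(z)=\emptyset$.

Each point now generates under $R_a$ a copy of the chain or of its upper point, so $L_a$ is valid. The frame is weakly dense, since $o$ is an $R_b$-predecessor of every point. The set defined by $\Da\theta$ is $Q$, or $\emptyset$, or the set of points of $Q$ satisfying $\theta$. Hence every formula defines the same set as some $b$-formula. We have thus obtained an $(L_a\rhd\Lambda)$-model, and $\Da\psi_n$ holds on $Q$.

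Some run is infinite, so $\Lambda$ is consistent and hence $\lo{coNP}$-hard. Lemma~\ref{lem:np} gives the remaining claims.\qed
\end{proof}

\section*{Conclusion}

Over an arboreal logic, and outside the degenerate case $\Ba\bot$, weak density adds exactly one decision problem to those of the components, namely that of $L_b^\circ$. For $\lo{K4}$ this problem is no harder than the logic itself, which accounts for the doubly transitive case of \cite{BG25b}. The same is true of every finitely axiomatizable transitive subframe logic. In general, however, $L_b^\circ$ can be undecidable even when $L_b$ is finitely axiomatizable and in $\lo{coNP}$.

Theorem~\ref{th:main} does not cover reflexive left components such as $\lo{S4}$, where every point needs a window, nor left components that are not determined by forests, where one point may need several. We do not know whether $L_a\rhd L_b$ is decidable for all pairs of finitely axiomatizable transitive subframe logics.

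\end{document}
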